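# Quantum State Tomography in Infidelity with Robustness to Non-stationarity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study quantum state tomography with adaptive single-copy measurements when the source may emit a different state in every round. A learner measures $d$-dimensional states $\rho_1,\dots,\rho_T$, once each, and must estimate their average in infidelity. For a stationary source, adaptive methods attain error $\widetilde O(d^3/T)$ by successively eliminating heavy eigenspaces. For a non-stationary source, the best available guarantee is $\widetilde O(\sqrt{d^3/T})$. We determine the minimax rate up to absolute constants. With $L=\log(2T/d^3)$, it is $\Theta(d^3\sqrt L/T)$ if the states are fixed in advance and $d\ge3$. It is $\Theta(d^3L/T)$ if the source can react to earlier outcomes and $d\geq 2$. A single algorithm attains both rates, and it replaces $d^3$ by $dr^2$ when the average has rank $r$. The algorithm transfers the virtual elimination strategy of Xiong et al. (2024) from the arms of a linear bandit to the eigenvectors of a state.

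## 1 INTRODUCTION

Tomography reconstructs a quantum state from measurements, and its accuracy is commonly reported as infidelity. This loss is sensitive to small eigenvalues, which a fixed measurement resolves poorly. Adaptive methods therefore learn the heavy eigenspace, project it away, and repeat on what remains. This improves the error after $T$ copies from about $T^{-1/2}$ to about $T^{-1}$ (Mahler et al., 2013; Chen et al., 2023; Flammia and O'Donnell, 2024).

These methods assume that all copies are identical, whereas real sources drift and respond to feedback. Suppose a source emits $|0\rangle$ for half of an experiment and $|+\rangle$ afterwards. A learner that has committed to the basis $\{|0\rangle,|1\rangle\}$ cannot tell whether the later state was $|+\rangle$ or $|-\rangle$.

When the state varies, a natural target is the average $\bar\rho_T=\frac1T\sum_t\rho_t$, which determines the mean of every observable over the run. It can be estimated without a model of the drift. Suppose a measurement $\{M_y\}$ comes with matrices $X(y)$ such that
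$$\sum_y \operatorname{tr}(M_y\rho)\,X(y)=\rho\qquad\text{for every state }\rho. \tag{1}$$
Then the observed matrices estimate the $\rho_t$ without bias, even if the measurement changes between rounds. Zambrano (2026a) uses one fixed measurement of this kind to obtain near-optimal trace-norm error. In infidelity, however, fixed measurements are limited to the slow rate.

It has thus remained open whether the fast rate survives non-stationarity, and at what cost. Xiong et al. (2024) meet a similar conflict in linear bandits. Their algorithm P1-RAGE simulates a complete elimination run on its current estimate, samples from a mixture of the simulated phases, and pools the data by inverse-propensity weighting. Nothing is ever actually discarded. We apply this idea to eigenvectors and prove matching lower bounds. With $L=\log(2T/d^3)$, the results are as follows.

| Source | Previous upper bound | Minimax infidelity (this work) |
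|---|---|---|
| States fixed in advance, $d\ge3$ | $\widetilde O(\sqrt{d^3/T})$ | $\Theta(d^3\sqrt L/T)$ |
| States react to outcomes, $d\ge2$ | $\widetilde O(\sqrt{d^3/T})$ | $\Theta(d^3L/T)$ |

Section 2 reviews earlier work and Section 3 formulates the problem. Section 4 gives the lower bounds, Section 5 gives the algorithm, and Section 6 concludes. The proofs are in the appendices.

## 2 RELATED WORK

For stationary states of rank $r$, Chen et al. (2023) and Flammia and O'Donnell (2024) reach infidelity $\epsilon$ with $\widetilde O(dr^2/\epsilon)$ adaptive single-copy measurements. Non-adaptive single-copy methods need $\widetilde\Omega(dr^2/\epsilon^2)$ copies (Haah et al., 2017). Nayak and Zhou (2026) and Keskin et al. (2026) prove tight trace-norm lower bounds through Fisher information. All of these results concern identical copies.

**Non-stationary sources.** The failures caused by drift are discussed by van Enk and Blume-Kohout (2013). The closest work is Zambrano (2026a), whose model we adopt. It gives trace-norm error $\widetilde O(\sqrt{dr^2/T})$, and hence infidelity of that order. The model has also been used for classical shadows and certification (Zambrano, 2026b; Navarro and Zambrano, 2026). Fawzi et al. (2024) instead predict a held-out copy. They ask whether algorithms beyond the non-adaptive single-copy ones extend to non-i.i.d. inputs without loss, or meet an information-theoretic limit. We answer the counterpart of this question for single-copy tomography of the time average.

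**Bandits.** Virtual elimination is due to Xiong et al. (2024), who build on the algorithm P1 of Abbasi-Yadkori et al. (2018). Sampling in a current eigenbasis and analyzing it with a log-determinant potential comes from bandit PCA (Kotłowski and Neu, 2019), where Blanchard et al. (2026) also use nested subspaces. Those works identify an arm or control regret. We need a matrix inequality between the accumulated variance and the accumulated state.

**Statistical tools.** Our Lemma 1 is a form of the van Trees argument (Gill and Levit, 1995), applied to support rotations as in Nayak and Zhou (2026). Lemma 2 adapts the classical proof of Hardy's inequality. Lemma 5 uses the method of mixtures with a volume argument like that of Blum and Kalai (1999). Our output rule is in the spirit of test-based Hellinger estimation (Baraud et al., 2017).

## 3 PRELIMINARIES

**Notation.** Let $[n]=\{1,\dots,n\}$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms, and $\lambda_j(A)$ for the $j$-th largest eigenvalue. A state is a positive semidefinite (PSD) matrix of trace one. A measurement is a finite family of PSD effects summing to $I$. The letters $c,C$ denote positive absolute constants that may change between lines.

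For PSD matrices $A,B$, the squared Bures distance is
$$D(A,B)=\operatorname{tr}A+\operatorname{tr}B-2\|\sqrt A\sqrt B\|_1 .$$
For states, the infidelity $1-\|\sqrt A\sqrt B\|_1^2$ lies between $D/2$ and $D$, so we work with $D$. The function $\sqrt D$ is a metric, and by Fuchs and Caves (1995),
$$D(A,B)=\max_{\text{orthonormal bases }\{e_i\}}\ \sum_i\Big(\sqrt{e_i^\dagger Ae_i}-\sqrt{e_i^\dagger Be_i}\Big)^2. \tag{2}$$
In particular,
$$D(A,B)\ge\operatorname{tr}(KB)\quad\text{for every projector $K$ with }KA=0. \tag{3}$$

### 3.1 Tomography Problem Formulation

**General non-stationary environments.** The interaction is shown in Figure 1.

> **Input:** budget $T$; dimension $d$; rank bound $r$
>
> **For** $t=1,\dots,T$: the source emits $\rho_t$, the learner chooses a measurement $\{M_y\}$, and the learner observes $y$ with probability $\operatorname{tr}(M_y\rho_t)$
>
> The learner outputs a state $\hat\rho$

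*Figure 1: Single-copy tomography of a non-stationary source.*

An environment is *oblivious* if $\rho_1,\dots,\rho_T$ are fixed in advance. It is *reactive* if $\rho_t$ may depend on the history before round $t$, which includes earlier measurements, their outcomes, and any hidden variables. We write $\mathbb E_{t-1}$ for expectation given that history and the current measurement.

In both cases we assume $\operatorname{rank}\bar\rho_T\le r$ almost surely, which is no restriction when $r=d$. Let $\mathcal R_{\rm obl}\le\mathcal R_{\rm rea}$ be the minimax values of $\mathbb E\,D(\hat\rho,\bar\rho_T)$ over the two classes. Throughout, $d\ge2$, $T\ge2dr^2$, and
$$\gamma=dr^2/T,\qquad L=\log(2/\gamma)>1 .$$

**Remark 1 (Correlated sources).** A source that is entangled across rounds is reactive, with $\rho_t$ the state of the $t$-th system conditioned on the earlier outcomes (Zambrano, 2026a).

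### 3.2 Tomography in Stationary Environments

When $\rho_1=\dots=\rho_T$, the works cited above give the rate $dr^2/T$ up to logarithmic factors. For a qubit, error $O(1/T)$ is attainable with high constant probability and no logarithm (Flammia and O'Donnell, 2024, Remark 1.12). These are the benchmarks against which we measure the cost of non-stationarity.

## 4 LIMITS OF TOMOGRAPHY IN GENERAL NON-STATIONARY ENVIRONMENTS

We first explain informally why drift has a cost. Consider a state of rank $d/2$. After $t$ rounds, a fraction of about $d^3/t$ of its mass still leaks into the learner's estimate of the kernel. The leakage over the whole run is about $d^3L$. A reactive source can emit real mass that imitates all of it. An oblivious source can hide mass only in its fluctuations, which have size about $d^3\sqrt L$. A stationary source cannot exploit the early rounds in this way, because the later rounds reveal what was emitted in them.

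**Theorem 1 (Lower bounds).** *For every $r\in[d]$, we have $\mathcal R_{\rm obl}\ge c\,dr^2/T$. Moreover:*

1. *If $r\ge2$, then $\mathcal R_{\rm rea}\ge c\,r^3L/T$.*
2. *If $r\ge3$, then $\mathcal R_{\rm obl}\ge c\sqrt{dr^5L}\,/\,T$.*
3. *If $d=r=2$, then every learner has an oblivious environment in which $D(\hat\rho,\bar\rho_T)\ge c\sqrt{L/\log(2L)}\,/\,T$ with probability at least $0.45$.*

The proof is in Appendix A. The opening claim is the known stationary rate, which the proof recovers along the way. By part 3 and Section 3.2, a qubit whose drift is fixed in advance is already strictly harder to learn than a stationary one.

## 5 A ROBUST ALGORITHM FOR OBLIVIOUS/REACTIVE ENVIRONMENTS

We now present VE-Tomo, which does not need to know the type of its environment. Its design has three parts.

**Virtual elimination.** In every round we order the eigenvectors of a running matrix and simulate removing the first $m=\min\{2r,d\}$ of them, one at a time. Phase $j$ measures the coherence between the $j$-th removed vector and the survivors. A last phase measures the final survivors. The actual measurement mixes all phases, so that Eq. (1) holds. As in real elimination, heavy directions contribute no noise to the later phases.

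**Choice of the ordering.** Infidelity tolerates more variance in directions that carry more mass. We keep an estimate $\hat S_t$ of $S_t=\sum_{s\le t}\rho_s$, and a matrix $V_t$ that records where variance has been incurred. We order directions by $\hat S_t-V_t/2$. A direction with too much variance for its mass then survives longer and is measured with less noise.

**Output.** Let $\mathcal H$ be the set of Hermitian matrices with $\|H\|\le1$ and rank at most $m$. We score a candidate $\Sigma$ for $S_T$ by
$$\Psi(\Sigma)=\max_{H\in\mathcal H}\Big\{\operatorname{tr}\big(H(\hat S_T-\Sigma)\big)-\tfrac14\operatorname{tr}(H^2\Sigma)\Big\}.$$

**Algorithm 1: VE-Tomo**

1. **Input:** $T,d,r$. Set $m=\min\{2r,d\}$ and $\hat S_0=V_0=0$.
2. **For** $t=1,\dots,T$:
   - Call Spectral-Elimination on $A_{t-1}=\hat S_{t-1}-V_{t-1}/2$.
   - Measure $\rho_t$, obtaining an estimate $X_t$ and a phase $J_t$.
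   - Set $Y_t=u_{J_t}u_{J_t}^\dagger$ if $J_t\le m$, and $Y_t=0$ otherwise.
   - Update $\hat S_t=\hat S_{t-1}+X_t$ and $V_t=V_{t-1}+Y_t$.
3. Let $\hat\Sigma$ minimize $\Psi$ over PSD matrices of trace $T$ and rank at most $r$.
4. **Return** $\hat\rho=\hat\Sigma/T$.

**Algorithm 2: Spectral-Elimination**

1. **Input:** a Hermitian matrix $A$ and the number $m$.
2. Find an orthonormal eigenbasis $u_1,\dots,u_d$ of $A$, in decreasing order of eigenvalue.
3. **For** $j\in[m]$, virtually eliminate $u_j$. For each $\zeta\in\{\pm1,\pm i\}^d$, set
$$R_j=\sum_{k>j}u_ku_k^\dagger,\qquad z_j=\sum_{k>j}\zeta_ku_k,\qquad g_j=u_j+z_j/\sqrt m .$$
4. Set $g_{m+1}=z_m$ and $\omega_k=\frac34-\frac{\min\{k-1,m\}}{4m}\in[\frac12,\frac34]$.
5. **Return** the basis and the following measurement.

| Outcome | Effect | Estimate $X$ | Phase $J$ |
|---|---|---|---|
| $(j,\zeta)$ with $j\in[m]$ | $4^{-d-1}g_jg_j^\dagger$ | $4\sqrt m\,(z_ju_j^\dagger+u_jz_j^\dagger)$ | $j$ |
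| $(m+1,\zeta)$ | $4^{-d-1}g_{m+1}g_{m+1}^\dagger$ | $4(z_mz_m^\dagger-R_m)$ | $m+1$ |
| $k\in[d]$ | $\omega_ku_ku_k^\dagger$ | $u_ku_k^\dagger/\omega_k$ | $\min\{k,m+1\}$ |

The following guarantee is proved in Appendix B.

**Theorem 2 (Error of VE-Tomo).** *In every reactive environment,*
$$D(\hat\rho,\bar\rho_T)\le C\,\frac{dr^2L}{T}$$
*holds with probability at least $1-3e^{-drL}$, and also in expectation. In every oblivious environment,*
$$\mathbb E\,D(\hat\rho,\bar\rho_T)\le C\,\frac{dr^2\sqrt L}{T}.$$

Together, the two theorems determine the minimax rates for general states.

**Corollary 1.** *Let $r=d$ and $T\ge2d^3$. With absolute implied constants,*
$$\mathcal R_{\rm obl}=\Theta\Big(\frac{d^3}{T}\sqrt{\log\frac{2T}{d^3}}\Big)\quad(d\ge3),\qquad \mathcal R_{\rm rea}=\Theta\Big(\frac{d^3}{T}\log\frac{2T}{d^3}\Big)\quad(d\ge2).$$

For small $\epsilon$, expected infidelity $\epsilon$ therefore takes $\Theta(d^3\epsilon^{-1}\sqrt{\log(1/\epsilon)})$ copies against oblivious sources. It takes $\Theta(d^3\epsilon^{-1}\log(1/\epsilon))$ copies against reactive ones.

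**Remark 2.** P1-RAGE has its fast rate in stationary environments and falls back on the non-adaptive rate otherwise. VE-Tomo keeps a fast rate in every environment. The difference comes from positivity: since $0\preceq S_t\preceq S_T$, a direction that is light at the end had little accumulated mass at every earlier time.

**Theoretical limitations of VE-Tomo.** For $r\ge3$, both bounds are tight whenever $r$ is a constant fraction of $d$. For $r\ll d$, the polynomial factor $dr^2/T$ is optimal, but we do not show that the logarithmic factors are. For an oblivious qubit, a gap of $\sqrt{\log(2L)}$ remains. The output step is a convex problem when $r=d$, and we make no claim about its running time when $r<d$.

**Parameter choice of VE-Tomo.** The measurements depend on neither the budget nor a confidence level. The only parameter is $r$, and $r=d$ is always valid.

## 6 CONCLUSIONS AND FUTURE WORK

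The quadratic advantage of adaptive tomography survives arbitrary non-stationarity. Relative to $d^3/T$, the cost is a factor of order $\sqrt L$ for oblivious sources with $d\ge3$, and of order $L$ for reactive sources. Virtual elimination attains both rates at once. The exact logarithmic factors for $r\ll d$ and for the oblivious qubit remain open.

## References

- Y. Abbasi-Yadkori, P. Bartlett, V. Gabillon, A. Malek, M. Valko. Best of both worlds: Stochastic & adversarial best-arm identification. COLT, 2018.
- Y. Baraud, L. Birgé, M. Sart. A new method for estimation and model selection: ρ-estimation. *Invent. Math.*, 2017.
- M. Blanchard, D. Ostrovskii, A. Saha. Bandit PCA with minimax optimal regret. arXiv:2607.10936, 2026.
- A. Blum, A. Kalai. Universal portfolios with and without transaction costs. *Machine Learning*, 1999.
- S. Chen, B. Huang, J. Li, A. Liu, M. Sellke. When does adaptivity help for quantum state learning? arXiv:2206.05265, 2023.
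- S. J. van Enk, R. Blume-Kohout. When quantum tomography goes wrong: drift of quantum sources and other errors. arXiv:1302.0932, 2013.
- O. Fawzi, R. Kueng, D. Markham, A. Oufkir. Learning properties of quantum states without the IID assumption. arXiv:2401.16922, 2024.
- S. Flammia, R. O'Donnell. Quantum chi-squared tomography and mutual information testing. arXiv:2305.18519, 2024.
- C. Fuchs, C. Caves. Mathematical techniques for quantum communication theory. *Open Syst. Inf. Dyn.*, 1995.
- R. Gill, B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.
- J. Haah, A. Harrow, Z. Ji, X. Wu, N. Yu. Sample-optimal tomography of quantum states. *IEEE Trans. Inf. Theory*, 2017.
- U. Keskin, J. Luo, M. Majid, M. Radzihovsky. Tight lower bounds for state tomography with limited entanglement. arXiv:2609.05718, 2026.
- W. Kotłowski, G. Neu. Bandit principal component analysis. COLT, 2019.
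- D. Mahler, L. Rozema, A. Darabi, C. Ferrie, R. Blume-Kohout, A. Steinberg. Adaptive quantum state tomography improves accuracy quadratically. arXiv:1303.0436, 2013.
- M. Navarro, L. Zambrano. Certifying quantum states without independence assumptions. arXiv:2606.31913, 2026.
- A. Nayak, X. Zhou. Optimal low-rank quantum state tomography with bounded-sample joint measurements. arXiv:2609.10514, 2026.
- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- Z. Xiong, R. Camilleri, M. Fazel, L. Jain, K. Jamieson. A/B testing and best-arm identification for linear bandits with robustness to non-stationarity. AISTATS, 2024. arXiv:2307.15154.
- L. Zambrano. Quantum tomography for non-iid sources. arXiv:2602.22057, 2026a.
- L. Zambrano. Classical shadows for non-iid quantum sources. arXiv:2603.05137, 2026b.

## A LOWER BOUNDS IN NON-STATIONARY ENVIRONMENTS

Let $U$ be a Haar-random unitary. Let $P=UP_0U^\dagger$ and $Q=UQ_0U^\dagger$ be mutually orthogonal projectors of ranks $k$ and $l$, and put $P^\perp=I-P$. We use the environments
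$$\rho_t=(1-\varepsilon_t)P/k+\varepsilon_tQ/l, \tag{4}$$
with deterministic $\varepsilon_t$. Either all $\varepsilon_t$ vanish and $Q$ is not needed, or $k\le2l$ and $0\le\varepsilon_t\le1/4$. Each value of $U$ gives an oblivious environment, so the average risk is a lower bound on the worst-case risk.

When bounding a Bayes risk from below, we may fix the learner's random seed and split its effects into nonzero rank-one pieces, since this only reveals more. Each measurement is then a family $\{ww^\dagger\}$ with $\sum_ww w^\dagger=I$. For the history $y_t=(w_1,\dots,w_t)$, define the score
$$\Gamma_t=\sum_{s\le t}\frac{i[\rho_s,w_sw_s^\dagger]}{p_s},\qquad p_s=w_s^\dagger\rho_sw_s .$$
Given $U$, the summands are martingale differences. Indeed, $\sum_w[\rho_s,ww^\dagger]=0$, and an outcome of probability zero has $\rho_sw=0$.

Put $a=(1-\varepsilon_s)/k$. The $(P,P^\perp)$ block of the $s$-th summand is $iPw_sw_s^\dagger P^\perp(aI-\rho_s)/p_s$. We have $\|P^\perp(aI-\rho_s)\|\le a$ and $p_s\ge a\|Pw_s\|^2$. The conditional second moment of this block is thus at most $a\sum_w\|P^\perp w\|^2$, and so
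$$\mathbb E\|P\Gamma_tP^\perp\|_F^2\le t(d-k)/k. \tag{5}$$
We now prove Theorem 1, using Lemmas 1 and 2 from Section A.3.

### A.1 Stationary and Reactive Environments

**Stationary bound.** Take $\varepsilon_t\equiv0$ and $k=\lceil r/2\rceil$, so that $d-k\ge d/3$. Let $\bar P_t=\mathbb E[P\mid y_t]$ and
$$\delta_t=\mathbb E\|P-\bar P_t\|_F^2=\mathbb E\operatorname{tr}(P^\perp\bar P_t).$$
Here $\Gamma_t$ has only off-diagonal blocks, so (5) gives $\mathbb E\|\Gamma_t\|_F^2\le2t(d-k)/k$. By Lemma 1,
$$\delta_t/k\ge\tfrac1{24}\min\{1,dr^2/t\}\qquad\text{for all }t\ge0. \tag{6}$$
Draw $P'$ from the posterior given $y_T$, conditionally independently of $P$. By (3), $\mathbb E D(P/k,P'/k)\ge\delta_T/k$. The pairs $(P,\hat\rho)$ and $(P',\hat\rho)$ have the same law, so the triangle inequality bounds the left side by four times the risk. Hence $\mathcal R_{\rm obl}\ge c\,dr^2/T$.

**Part 1.** Confine the source to a fixed $r$-dimensional subspace and compress the effects to it. Then (6) holds with $r$ in place of $d$. It also holds when $\bar P_t$ is conditioned only on the learner's actual measurements and unsplit outcomes, since less information can only increase $\delta_t$. We use this version of $\bar P_t$.

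Compare two sources. The first draws $P$ and always emits $P/k$. The second is reactive and emits $\bar P_{t-1}/k$ in round $t$. Given any history, they assign the same probabilities to the next outcome. The history and the output therefore have the same joint law under both.

On the probability space of the first source, define $\sigma=\frac1{kT}\sum_t\bar P_{t-1}$. The risks against the two sources are $\mathbb ED(\hat\rho,P/k)$ and $\mathbb ED(\hat\rho,\sigma)$. By the triangle inequality, (3) and (6), twice their sum is at least
$$\mathbb ED(P/k,\sigma)\ge\frac1{kT}\sum_{t=1}^T\delta_{t-1}\ge\frac1{24T}\sum_{t=1}^T\min\Big\{1,\frac{r^3}t\Big\}\ge c\,\frac{r^3}T\log\frac{2T}{r^3}.$$
The last logarithm is at least $L$. ∎

### A.2 Oblivious Environments

Set $\varepsilon_t=\alpha/t$ for $t>dr^2$ and $\varepsilon_t=0$ otherwise, where $\alpha$ is chosen below. Since $T\ge2dr^2$,
$$cL\le\sum_{dr^2<t\le T}\frac1t\le L,\qquad\bar\varepsilon:=\frac1T\sum_t\varepsilon_t\ge\frac{c\,\alpha L}T. \tag{7}$$

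**Part 2 for $d\ge4$.** Take $l=\lfloor r/3\rfloor$ and $k=l+1$. Then $k+l\le r$ and $n:=d-k-l\ge d/6$. Choose $\alpha=\sqrt{dl^5/L}\le dl^2$, so that $\varepsilon_t\le1/9$.

The $(P^\perp,P^\perp)$ block of $[\rho_t,ww^\dagger]$ is $(\varepsilon_t/l)[Q,P^\perp ww^\dagger P^\perp]$. Its Frobenius norm is at most $(\varepsilon_t/l)\|w\|^2$. Also, $w^\dagger\rho_tw\ge\|Pw\|^2/(2k)$. For $t>dr^2$, Lemma 2 shows that the measurement of round $t$ satisfies
$$\mathbb E\sum_w\frac{\|w\|^4}{\|Pw\|^2}\le\frac{2d^2}l+\frac{td}{l^3}\le\frac{3td}{l^3}.$$
By orthogonality of martingale differences,
$$\mathbb E\|P^\perp\Gamma_TP^\perp\|_F^2\le\sum_{dr^2<t\le T}\frac{2k}{l^2}\cdot\frac{\alpha^2}{t^2}\cdot\frac{3td}{l^3}\le\frac{12\alpha^2dL}{l^4}=12d^2l .$$
Lemma 1 now gives $\delta':=\mathbb E\|Q-\mathbb E[Q\mid P,y_T]\|_F^2\ge l/432$.

Draw $Q'$ from the posterior given $(P,y_T)$, conditionally independently of $Q$. Let $\bar\rho_T'$ be the average state with $Q'$ in place of $Q$. Applying (3) with $K=I-P-Q$ gives
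$$\mathbb ED(\bar\rho_T,\bar\rho_T')\ge\frac{\bar\varepsilon}l\,\mathbb E\big[l-\operatorname{tr}(QQ')\big]=\frac{\bar\varepsilon\delta'}l\ge\frac{\bar\varepsilon}{432}.$$
As before, the left side is at most four times the risk. By (7), the risk is at least $c\sqrt{dr^5L}/T$.

**Part 2 for $d=3$, and part 3.** Here $r=d\in\{2,3\}$. Take $k=d-1$, $Q=P^\perp$ and $\alpha\le1$. We compare the null environment $\varepsilon_t\equiv0$ with the sequence above.

Put $x_w=\|Pw\|^2/\|w\|^2$. Given $P$, the two probabilities of outcome $w$ in round $t$ differ by at most $\varepsilon_t\|w\|^2$. The probability under the alternative is at least $\|w\|^2(x_w+\varepsilon_t)/8$. By the chain rule and $\mathrm{KL}\le\chi^2$, the two laws of $(P,y_T)$ satisfy
$$\mathrm{KL}(\text{null}\,\|\,\text{alternative})\le8\sum_{dr^2<t\le T}\varepsilon_t^2\;\mathbb E_{\rm null}\sum_w\frac{\|w\|^2}{x_w+\varepsilon_t}.$$

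For $d=3$, Lemma 2 bounds the expectation by $2t$. Thus $\mathrm{KL}\le16\alpha^2L$, and we take $\alpha=c/\sqrt L$.

For $d=2$, write $P=\psi\psi^\dagger$. The null likelihood of $y_{t-1}$ is $|\langle W,\psi^{\otimes(t-1)}\rangle|^2$, where $W=\bigotimes_{s<t}w_s$. Let $\Pi_{\rm sym}$ project onto the symmetric subspace of $t-1$ qubits, which has dimension $t$. The likelihood is at most $\|\Pi_{\rm sym}W\|^2$, and its Haar average is $\|\Pi_{\rm sym}W\|^2/t$. So the posterior density with respect to Haar measure is at most $t$. Under Haar measure $x_w$ is uniform on $[0,1]$, and hence
$$\mathbb E_{\rm null}\Big[\frac1{x_w+\varepsilon_t}\,\Big|\,y_{t-1}\Big]\le t\int_0^{1/t}\frac{dx}{x+\varepsilon_t}=t\log(1+1/\alpha).$$
Thus $\mathrm{KL}\le16\alpha^2L\log(1+1/\alpha)$, and we take $\alpha=c/\sqrt{L\log(2L)}$.

In both cases, for small enough $c$, Pinsker's inequality bounds the total variation distance by $0.1$. Given $P$, the two average states satisfy $D\ge\bar\varepsilon$ by (3). No estimate has loss below $\bar\varepsilon/4$ for both. In one of the two environments, and hence for some fixed $P$, the loss is at least $\bar\varepsilon/4$ with probability at least $0.45$. Eq. (7) finishes the proof. ∎

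### A.3 Properties of the Posterior

For a smooth real function $\varphi$ of $U$, define the Hermitian matrix $\nabla\varphi$ by
$$\partial_G\varphi:=\tfrac{d}{ds}\varphi(e^{isG}U)\big|_{s=0}=\operatorname{tr}(G\,\nabla\varphi)\qquad\text{for all Hermitian }G.$$
Let $\Delta=\sum_a\partial_{G_a}^2$, where $\{G_a\}$ is an orthonormal basis of the Hermitian matrices. The identity $\sum_aG_aBG_a=\operatorname{tr}(B)I$ gives, for fixed Hermitian $G$,
$$\nabla\operatorname{tr}(GP)=i[P,G],\qquad\Delta\operatorname{tr}(GP)=2k\operatorname{tr}G-2d\operatorname{tr}(GP). \tag{8}$$

The likelihood $\prod_{s\le t}p_s$ has gradient $\Gamma_t\prod_{s\le t}p_s$ where it is positive, and gradient zero where it vanishes. Integrating by parts under Haar measure and summing over histories, we get
$$\mathbb E\,\Delta\varphi=-\mathbb E\operatorname{tr}(\Gamma_t\nabla\varphi) \tag{9}$$
for every smooth $\varphi$, which may also depend on $y_t$.

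**Lemma 1.** *In the environment (4), with $n=d-k-l$,*
$$\mathbb E\|P-\mathbb E[P\mid y_t]\|_F^2\ge\min\Big\{\frac{k(d-k)}{2d},\ \frac{k^2(d-k)^2}{\mathbb E\|\Gamma_t\|_F^2}\Big\},$$
$$\mathbb E\|Q-\mathbb E[Q\mid P,y_t]\|_F^2\ge\min\Big\{\frac{l\,n}{2d},\ \frac{l^2n^2}{\mathbb E\|P^\perp\Gamma_tP^\perp\|_F^2}\Big\}.$$

*Proof.* Let $\bar P=\mathbb E[P\mid y_t]$, and let $\delta=k-\mathbb E\operatorname{tr}(P\bar P)$ be the first left side. Apply (9) to $\varphi=\operatorname{tr}(\bar PP)$. Since $\|[P,\bar P]\|_F=\|[P,\bar P-P]\|_F\le\|\bar P-P\|_F$, Eq. (8) and Cauchy–Schwarz give
$$2\big(k(d-k)-d\delta\big)\le\sqrt{\delta\;\mathbb E\|\Gamma_t\|_F^2}. \tag{10}$$
Either $d\delta\ge k(d-k)/2$, or the left side is at least $k(d-k)$. This proves the first claim.

For the second, condition on $P$. Then $Q$ is Haar-distributed in the range of $P^\perp$, and the score for rotations of that subspace is $P^\perp\Gamma_tP^\perp$. So (10) holds conditionally for $Q$, with this score and with $(d-k,l)$ in place of $(d,k)$. Average over $P$ using Cauchy–Schwarz, and conclude in the same way. ∎

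**Lemma 2.** *In the environment (4) with $k\ge2$, the measurement of round $t+1$ satisfies*
$$\mathbb E\sum_w\frac{\|w\|^4}{\|Pw\|^2}\le\frac{2d^2}{k-1}+\frac{t(d-k)}{k(k-1)^2}.$$

*Proof.* Put $v=w/\|w\|$ and $x_w=v^\dagger Pv$. By (8), $\nabla x_w=i[P,vv^\dagger]$, $\|\nabla x_w\|_F^2=2x_w(1-x_w)$, and $\Delta x_w=2(k-dx_w)$. For $\eta>0$,
$$\Delta\log(x_w+\eta)=\frac{2(k-dx_w)}{x_w+\eta}-\frac{2x_w(1-x_w)}{(x_w+\eta)^2}\ge\frac{2(k-1)}{x_w+\eta}-2d .$$
With $B=P\Gamma_tP^\perp$, we also have $|\operatorname{tr}(\Gamma_t\nabla x_w)|\le2\sqrt{x_w}\,\|Bv\|$.

Apply (9) to $\varphi=\sum_w\|w\|^2\log(x_w+\eta)$, and let $a=\mathbb E\sum_w\|w\|^2/(x_w+\eta)$. Since $\sum_w\|w\|^2=d$ and $\sum_w\|Bw\|^2=\|B\|_F^2$, Cauchy–Schwarz gives
$$(k-1)a-d^2\le\sqrt{a\,\mathbb E\|B\|_F^2}\le\frac{(k-1)a}2+\frac{\mathbb E\|B\|_F^2}{2(k-1)} .$$
Rearrange, insert (5), and let $\eta\downarrow0$. ∎

## B ERROR OF ALGORITHM 1

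We prove Theorem 2, using Lemmas 3–6 from Section B.3. Let $E_t=\hat S_t-S_t$, and let $b_t$ count the rounds $s\le t$ with $J_s=m+1$. Note that $\operatorname{tr}V_t+b_t=t$.

**Reduction to the score.** We first show that, on every run,
$$D(\hat\rho,\bar\rho_T)\le\frac8{3T}\,\Psi(S_T). \tag{11}$$
The support of $S_T+\hat\Sigma$ has dimension at most $m$. Choose a basis $\{e_i\}$ of it that attains (2), and put $p_i=e_i^\dagger S_Te_i$ and $q_i=e_i^\dagger\hat\Sigma e_i$. Then $H=\sum_i\frac{p_i-q_i}{p_i+q_i}e_ie_i^\dagger$ lies in $\mathcal H$, and
$$D(S_T,\hat\Sigma)\le\chi:=\sum_i\frac{(p_i-q_i)^2}{p_i+q_i}=\operatorname{tr}\big(H(S_T-\hat\Sigma)\big)=\operatorname{tr}\big(H^2(S_T+\hat\Sigma)\big).$$
Testing $\Psi(\hat\Sigma)$ with $H$ and $\Psi(S_T)$ with $-H$ gives $\chi\le\Psi(\hat\Sigma)+\Psi(S_T)+\chi/4$. Since $\Psi(\hat\Sigma)\le\Psi(S_T)$ and $D$ is homogeneous of degree one, (11) follows.

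### B.1 Reactive Environments

Let $\theta=330dm$, and let $\tau>0$ be a number fixed below. Define
$$f(A)=\min_{0\prec N\preceq I}\big\{\operatorname{tr}(NA)+\tau\operatorname{tr}(I-N)-\theta\log\det N\big\}. \tag{12}$$
Call round $t$ *regular* if $m=d$ or $\lambda_{m+1}(A_{t-1})\le\tau$. By Lemmas 5 and 6, there is an event $\mathcal E$ of probability at least $1-3e^{-drL}$ on which, for all $t\le T$,
$$\operatorname{tr}(HE_t)\le\tfrac1{32}\big(\operatorname{tr}(H^2V_t)+b_t\big)+C_1dr^2L\qquad\text{for all }H\in\mathcal H\cup(I+\mathcal H), \tag{13}$$
$$f(A_t)\ge b_t/2-11drL\qquad\text{if rounds }1,\dots,t\text{ are regular}. \tag{14}$$

We argue pathwise on $\mathcal E$. Let $K$ be a projector of rank $d-r$ with $KS_T=0$. By positivity, $KS_t=0$ for all $t\le T$. The projector may depend on the whole run, because (13) is uniform in $H$. Round 1 is regular. Assume inductively that rounds $1,\dots,t$ are regular.

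**Variance is dominated by mass.** Let $K\preceq U\preceq I$ and put $U'=(1-\gamma)U+\gamma I$. Then $I-U'$ has rank at most $r$, so $U'\in I+\mathcal H$. Moreover, $\operatorname{tr}(I-U')\le r$ and $-\log\det U'\le rL$. Taking $N=U'$ in (12) and using (14), we obtain
$$\tfrac12\big(\operatorname{tr}(U'V_t)+b_t\big)\le\operatorname{tr}(U'S_t)+\operatorname{tr}(U'E_t)+r\tau+r\theta L+11drL .$$
Apply (13) to $U'$. Since $U'^2\preceq U'$, its first term can be absorbed into the left side. Using $U\preceq U'\preceq U+\gamma I$ and $\gamma T=dr^2$, we get
$$\operatorname{tr}(UV_t)+b_t\le4\big(\operatorname{tr}(US_t)+r\tau\big)+C_2dr^2L. \tag{15}$$

**Estimation error.** Let $H\in\mathcal H$, $\Pi=I-K$ and $U=K+\Pi H^2\Pi$. Then $K\preceq U\preceq I$ and $\operatorname{tr}(US_t)=\operatorname{tr}(H^2S_t)$. Also, $H^2\preceq2(KH^2K+\Pi H^2\Pi)\preceq2U$. So (13) and (15) give
$$\operatorname{tr}(HE_t)\le\tfrac14\big(\operatorname{tr}(H^2S_t)+r\tau\big)+C_3dr^2L. \tag{16}$$
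The constants $C_1,C_2,C_3$ do not depend on $\tau$. We fix $\tau=2C_3drL$.

**The next round is regular.** We may assume $m=2r<d$. Compress $\hat S_t$ to the range of $K$, and let $H$ project onto the top $r$ eigenvectors of this compression. By Cauchy interlacing, $\operatorname{tr}(H\hat S_t)\ge r\lambda_{2r}(\hat S_t)$. Since $HS_t=0$ and $A_t\preceq\hat S_t$, Eq. (16) gives
$$r\lambda_{m+1}(A_t)\le\operatorname{tr}(HE_t)\le r\tau/4+r\tau/2 .$$
This completes the induction.

**Final error.** Eq. (16) at $t=T$ shows that $\Psi(S_T)\le Cdr^2L$ on $\mathcal E$. With (11), this is the high-probability bound. The bound in expectation follows because $D\le2$ and $\mathbb P(\mathcal E^c)\le3\gamma/2$. ∎

### B.2 Oblivious Environments

Now $S=S_T$ is deterministic, and we drop the subscript $T$. Work in an eigenbasis $\{e_j\}$ of $S$, with eigenvalues $s_1\ge\dots\ge s_d$. Let $K$ project onto the span of $e_{r+1},\dots,e_d$. The left side of (15) never exceeds $T$, and $T\,\mathbb P(\mathcal E^c)\le\frac32dr^2$. Hence, for every fixed $U$ with $K\preceq U\preceq I$,
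$$\mathbb E\big[\operatorname{tr}(UV)+b\big]\le4\operatorname{tr}(US)+Cdr^2L. \tag{17}$$

Let $a_j^2=\sum_{k\ge j}|E_{jk}|^2$ and $\kappa=dr\sqrt L$. For $H\in\mathcal H$, put $h_j=\|He_j\|\le1$. By Cauchy–Schwarz,
$$\operatorname{tr}(HE)-\tfrac14\operatorname{tr}(H^2S)\le\operatorname{tr}(KHKE)+\sum_{j\le r}\Big(2a_jh_j-\frac{s_jh_j^2}4\Big).$$
Each summand is at most $2a_jh_j-(s_j+\kappa)h_j^2/4+\kappa/4$. Maximizing over $h_j$, we obtain
$$\Psi(S)\le\max_{H\in\mathcal H}\operatorname{tr}(KHKE)+4\sum_{j\le r}\frac{a_j^2}{s_j+\kappa}+\frac{r\kappa}4. \tag{18}$$

**The kernel term.** By Lemma 5(b), together with (17) for $U=K$, the first term has expectation at most $Cdr^2\sqrt L$.

**The remaining entries.** Apply the second-moment bound of Lemma 4 to $(e_je_k^\dagger+e_ke_j^\dagger)/2$ and to $i(e_je_k^\dagger-e_ke_j^\dagger)/2$. Orthogonality of martingale differences gives
$$\mathbb E|E_{jk}|^2\le C\,\mathbb E\big[m(V_{jj}+V_{kk})+b\big].$$
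Take $U=\kappa(S+\kappa I)^{-1}$. It satisfies $K\preceq U\preceq I$ and $\operatorname{tr}(US)\le r\kappa$, and $U_{jj}\le U_{kk}$ for $j\le k$. Therefore
$$\mathbb E\sum_{j\le r}\frac{a_j^2}{s_j+\kappa}=\frac1\kappa\sum_{j\le r}\sum_{k\ge j}U_{jj}\,\mathbb E|E_{jk}|^2\le\frac C\kappa\,\mathbb E\big[m(d+r)\operatorname{tr}(UV)+dr\,b\big].$$
By (17), this is at most $\frac{Cdr}\kappa(r\kappa+dr^2L)\le Cdr^2\sqrt L$.

All three terms of (18) thus have expectation at most $Cdr^2\sqrt L$. Eq. (11) completes the proof. ∎

### B.3 Properties of Spectral-Elimination

Matrix entries in this section refer to the basis $u_1,\dots,u_d$ of the current round, and $\rho=\rho_t$. We write $\mathbb E_\zeta$ for the average over uniform $\zeta$.

**Lemma 3.** *Algorithm 2 returns a measurement, and $\mathbb E_{t-1}X_t=\rho$. Phase $j\le m$ has probability at most $\rho_{jj}+\operatorname{tr}(R_j\rho)/(4m)$. Phase $m+1$ has probability at most $\operatorname{tr}(R_m\rho)$.*

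*Proof.* We have $\mathbb E_\zeta g_jg_j^\dagger=u_ju_j^\dagger+R_j/m$ for $j\le m$, and $\mathbb E_\zeta g_{m+1}g_{m+1}^\dagger=R_m$. A quarter of the sum of these matrices is diagonal, with entries $1-\omega_k$. So the effects sum to $I$, and the probability bounds follow from $\omega_k\le3/4$.

Since $\mathbb E_\zeta\zeta_k^2=0$ and all monomials of odd degree average to zero,
$$\sqrt m\;\mathbb E_\zeta\big[(g_j^\dagger\rho g_j)\,z_j\big]=R_j\rho u_j\qquad(j\le m).$$
The outcomes $(j,\zeta)$ therefore contribute the entries $\rho_{kj}$ and $\rho_{jk}$ with $k>j$ to $\mathbb E_{t-1}X_t$. Likewise, $\mathbb E_\zeta[(z_m^\dagger\rho z_m)\zeta_k\bar\zeta_l]=\rho_{kl}$ for distinct $k,l>m$, which supplies the other off-diagonal entries. The outcomes $k\in[d]$ supply the diagonal. ∎

**Lemma 4.** *Let $H=aI+H_0$, with $a$ real and $H_0$ Hermitian. Put $h=|a|+\|H_0\|_F$ and*
$$v_t=m\operatorname{tr}(H^2Y_t)+h^2\,\mathbf 1\{J_t=m+1\}.$$
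*There are absolute constants $c_0,C_0$ such that $\mathbb E_{t-1}(\operatorname{tr}HX_t)^2\le C_0\mathbb E_{t-1}v_t$. If $\beta>0$ and $\beta^2(m\|H\|^2+h^2)\le c_0$, then also*
$$\mathbb E_{t-1}\exp\big(\beta\operatorname{tr}(H(X_t-\rho))-C_0\beta^2v_t\big)\le1 .$$

*Proof.* Put $\xi=\operatorname{tr}(HX_t)$. Condition on the history and on $J_t=j$, which fixes $v=v_t$. For an outcome $k\in[d]$, we have $|\xi|\le2|H_{kk}|\le2\sqrt v$.

For an outcome $(j,\zeta)$, the variable $\xi$ equals $8\sqrt m\operatorname{Re}(u_j^\dagger Hz_j)$ if $j\le m$. If $j=m+1$, it equals $4\sum\bar\zeta_k\zeta_l(H_0)_{kl}$, summed over distinct $k,l>m$. In both cases $\mathbb E_\zeta\xi^2\le32v$.

A uniform $\zeta_k$ is a linear function of two independent signs, so $\xi$ is a polynomial of degree at most two in independent signs. Such polynomials satisfy $\|\xi\|_q\le(q-1)\|\xi\|_2$ for $q\ge2$ (O'Donnell, 2014, Theorem 9.21).

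Among the outcomes $(j,\zeta)$, the actual law of $\zeta$ has density $g^\dagger\rho g/\mathbb E_\zeta[g^\dagger\rho g]$, where $g=g_j$. Writing $g(k)=u_k^\dagger g$, we have
$$\operatorname{Var}_\zeta(g^\dagger\rho g)=\sum_{k\ne l}|g(k)|^2|g(l)|^2|\rho_{kl}|^2\le\big(\mathbb E_\zeta\,g^\dagger\rho g\big)^2,$$
because $|\rho_{kl}|^2\le\rho_{kk}\rho_{ll}$. The density thus has $L^2$ norm at most $\sqrt2$. By Cauchy–Schwarz,
$$\mathbb E_{t-1}\big[|\xi|^p\mid J_t\big]\le(Cp\sqrt v)^p\qquad\text{for all }p\ge1 .$$
The case $p=2$ gives the first claim.

Let $\mu=\mathbb E_{t-1}[\xi\mid J_t]$. Since $\beta^2v\le c_0$, a small enough $c_0$ ensures that $|\beta\mu|\le1/2$. Expanding the exponential then gives
$$\mathbb E_{t-1}[e^{\beta\xi}\mid J_t]\le1+\beta\mu+C\beta^2v\le(1+\beta\mu)\,e^{2C\beta^2v}.$$
For $C_0\ge2C$, averaging over $J_t$ yields $\mathbb E_{t-1}e^{\beta\xi-C_0\beta^2v_t}\le1+\beta\operatorname{tr}(H\rho)\le e^{\beta\operatorname{tr}(H\rho)}$. ∎

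**Lemma 5.** *(a) With probability at least $1-2e^{-drL}$, Eq. (13) holds for all $t\le T$.*

*(b) For every deterministic projector $K$,*
$$\mathbb E\max_{H\in\mathcal H}\operatorname{tr}(KHKE_T)\le\frac C{\sqrt L}\,\mathbb E\big[\operatorname{tr}(KV_T)+b_T\big]+Cdr^2\sqrt L .$$

*Proof.* (a) Fix $a\in\{0,1\}$. Let $\pi$ be the uniform distribution on pairs $F,G\in\mathbb C^{d\times m}$ with $\|F\|,\|G\|\le2$. Put $H_{F,G}=aI+(FG^\dagger+GF^\dagger)/2$. This matrix has norm at most $5$, and $h\le5\sqrt m$ in Lemma 4. Let $\beta=\eta/m$ for a small absolute constant $\eta$. Then
$$M_t=\int\exp\Big(\beta\operatorname{tr}(H_{F,G}E_t)-25C_0\beta^2m\big(\operatorname{tr}(H_{F,G}^2V_t)+b_t\big)\Big)\,d\pi$$
is a nonnegative supermartingale with $M_0=1$. By Ville's inequality, $\log M_t\le drL$ for all $t$, except with probability $e^{-drL}$.

Any $H\in aI+\mathcal H$ equals $H_{F_0,G_0}$ for some $F_0,G_0$ of norm at most one. Restrict $\pi$ to the pairs with $\|F-F_0\|,\|G-G_0\|\le\gamma$. This set has mass $(\gamma/2)^{4dm}=e^{-4dmL}$. On it, $F$ and $G$ are independent with means $F_0$ and $G_0$, so $H_{F,G}$ has mean $H$. Also, $\|H_{F,G}-H\|\le3\gamma$, so $H_{F,G}^2\preceq2H^2+18\gamma^2I$. Jensen's inequality gives
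$$\operatorname{tr}(HE_t)\le25C_0\eta\big(2\operatorname{tr}(H^2V_t)+18\gamma^2T+b_t\big)+\frac m\eta\big(4dmL+\log M_t\big).$$
Choose $\eta$ with $50C_0\eta\le1/32$, and take a union bound over $a$.

(b) Repeat the argument with $H_{F,G}=K(FG^\dagger+GF^\dagger)K/2$, with $\beta=\eta/(m\sqrt L)$, and with radius $1$ in place of $\gamma$. The restricted set has mass $2^{-4dm}$, and $H_{F,G}^2\preceq16K$. For all $H\in\mathcal H$, we get
$$\operatorname{tr}(KHKE_T)\le400C_0\beta m\big(\operatorname{tr}(KV_T)+b_T\big)+\frac{4dm\log2+\log M_T}\beta .$$
Take expectations and use $\mathbb E\log M_T\le0$. ∎

**Lemma 6.** *For every fixed $\tau>0$, with probability at least $1-e^{-drL}$, Eq. (14) holds for all $t\le T$.*

*Proof.* **The potential.** Given a Hermitian $A$, let $N$ be obtained by applying $a\mapsto\theta/\max\{a-\tau,\theta\}$ to its eigenvalues. The matrix $\Lambda=\theta N^{-1}-A+\tau I$ is PSD and satisfies $\Lambda N=\Lambda$. Let $Z$ be Hermitian with $\|N^{1/2}ZN^{1/2}\|\le\theta/2$. For $0\prec N'\preceq I$, the objective of (12) at $A+Z$ equals
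$$\tau d-\operatorname{tr}(N'\Lambda)+\operatorname{tr}\big(N'(\theta N^{-1}+Z)\big)-\theta\log\det N' .$$
Bound $\operatorname{tr}(N'\Lambda)$ by $\operatorname{tr}\Lambda$, and minimize the last two terms over all $N'\succ0$. The objective is then at least
$$\tau d-\operatorname{tr}\Lambda+\theta d+\theta\log\det(N^{-1}+Z/\theta),$$
with equality when $Z=0$ and $N'=N$.

So $N$ attains $f(A)$. In particular, $f(A)=\sum_j\phi(\lambda_j(A))$ for a function $\phi$ with $\phi(a)=a$ for $a\le\tau+\theta$, and $f(0)=0$. Since $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, we also obtain
$$f(A+Z)-f(A)\ge\operatorname{tr}(NZ)-\|N^{1/2}ZN^{1/2}\|_F^2/\theta. \tag{19}$$

**One round.** Take $A=A_{t-1}$ and $Z=X_t-Y_t/2$. In the basis of round $t$, the matrix $N$ is diagonal with entries $n_1\le\dots\le n_d\le1$. Define
$$x_t=\operatorname{tr}(NX_t),\qquad x_t'=0.6\,n_{J_t}.$$
The estimate for an outcome $(j,\zeta)$ has zero diagonal, so $x_t\in[0,2]$. Also, $x_t'\in[0,1]$.

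Suppose $J_t=j\le m$. From the table in Algorithm 2, $\|N^{1/2}ZN^{1/2}\|_F^2\le33dm\,n_j=\theta n_j/10$. Hence (19) applies, and $f(A_t)-f(A_{t-1})\ge x_t-x_t'$.

Suppose $J_t=m+1$ and the round is regular. Then $Z=X_t$ has norm at most $4d\le\theta$ and is supported on the range of $R_m$. This range is an invariant subspace of $A$, on which $A\preceq\tau I$. The eigenvalues on it stay at most $\tau+\theta$, and the other eigenvalues do not move. Since $n_{m+1}=1$, we get $f(A_t)-f(A_{t-1})=\operatorname{tr}X_t=x_t-x_t'+0.6$.

Thus, whenever rounds $1,\dots,t$ are regular,
$$f(A_t)\ge0.6\,b_t+\sum_{s\le t}(x_s-x_s'). \tag{20}$$

**Concentration.** In every round, regular or not, Lemma 3 gives $\mathbb E_{t-1}x_t=\operatorname{tr}(N\rho)$. The elimination order ensures that $n_jR_j\preceq N$ and, if $m<d$, that $n_{m+1}R_m\preceq NR_m$. Therefore
$$\mathbb E_{t-1}n_{J_t}\le\sum_{j\le m}n_j\rho_{jj}+\operatorname{tr}(NR_m\rho)+\frac1{4m}\sum_{j\le m}n_j\operatorname{tr}(R_j\rho)\le\tfrac54\operatorname{tr}(N\rho).$$
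So $\mathbb E_{t-1}x_t'\le\frac34\mathbb E_{t-1}x_t$. Using $e^{-u}\le1-u+u^2$ for $|u|\le1$, and $(x_t-x_t')^2\le2x_t+x_t'$, we find
$$\mathbb E_{t-1}e^{-(x_t-x_t')/11}\le1-\frac{\mathbb E_{t-1}x_t}{44}+\frac{(11/4)\,\mathbb E_{t-1}x_t}{121}=1 .$$
By Ville's inequality, $\sum_{s\le t}(x_s-x_s')\ge-11drL$ for all $t\le T$, except with probability $e^{-drL}$. Substituting this into (20) proves (14). ∎
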